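# Generalization Error of Federated Support Vector Machines: A Short Proof Without Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error of Federated Learning (FL) with $K$ clients, $n$ samples per client and $R$ communication rounds. The central result of Sefidgaran, Chor, Zaidi and Wan (2024) is a margin bound for Federated Support Vector Machines (FSVM). Its proof combines rate-distortion theory, random projections, quantization and a linearization of the training dynamics. We give an elementary, self-contained proof that uses none of these tools. Once all data blocks but one are fixed, the final model is confined to a small ball, and the classical margin argument applies to that ball. The resulting bound has an explicit constant, has no logarithmic factors, and needs only one of the three original assumptions. We also give a short proof of the general PAC-Bayes theorem of the same paper, with a confidence term that is smaller by a factor of $KR$.

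## 1. Introduction

In Federated Learning (McMahan et al., 2017), several clients train a common model without pooling their data. In each round they update the current model locally, and a parameter server (PS) aggregates the results. Every aggregate initializes the next round, so the local models soon depend on the data of all clients. This dependence is the main obstacle to bounding the generalization error.

For a single round, Barnes et al. (2022) and Sefidgaran et al. (2022) exploited the weight $1/K$ that each local model has in the average. The latter work bounds the margin generalization error of distributed SVM by compressing local models with a Johnson–Lindenstrauss map, following Grønlund et al. (2020). Sefidgaran et al. (2024), hereafter [SCZW], extended that bound to $R$ rounds in their Theorem 4.1, on which their theoretical conclusions about communication rest. Their proof first establishes a rate-distortion bound. It then projects and quantizes a local model, defines a new loss on the projected space, and controls by induction the error of a first-order expansion of all later rounds. The last step requires an approximation assumption and a lower bound on $K$. Later work on heterogeneous data (Kavian et al., 2025) and Markovian data (Kavian et al., 2026) also relies on lossy compression. We know of no other proof of the multi-round FSVM bound.

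**Contributions.**

- Our main result is a short proof of [SCZW, Theorem 4.1] in a stronger form (Theorem 4.1). If a round of local training is $q$-Lipschitz in its initialization, the expected margin generalization error is at most
$$\frac{2B}{K\theta\sqrt{nR}}\sum_{r=1}^R q^{R-r},$$
where $B$ bounds the features and $\theta$ is the margin. Neither the approximation assumption nor the condition on $K$ is needed. The proof quotes nothing beyond the inequalities of Jensen and Cauchy–Schwarz.
- Independently, we derive both parts of the PAC-Bayes theorem [SCZW, Theorem 3.1] from a single exponential moment (Theorem 3.1). One prior on the whole training trajectory replaces the $KR$ auxiliary algorithms of the original proof.

The individual ingredients are known. The decomposition into blocks, and the comparison run in which one local model is set to zero, are taken from [SCZW], where that run is the base point of the expansion. Propagating a perturbation through Lipschitz updates is standard in stability analysis (Hardt et al., 2016). The margin argument is that of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Closest in spirit is Liu et al. (2017), who bound the Rademacher complexity of a ball around the mean output of an algorithm that is stable under the replacement of one sample. What we add is to use a separate ball for each client and round, conditionally on the remaining data. No stability with respect to individual samples is then required. The lossy bounds of [SCZW] are neither used nor reproved here.

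**Notations.** We write $[K]=\{1,\dots,K\}$, and $\mathfrak B_d(\nu)$ for the closed Euclidean ball of radius $\nu$ around $0$ in $\mathbb R^d$. Logarithms are natural, $D_{KL}$ is the Kullback–Leibler divergence, and all maps are measurable. We call $X$ $\sigma$-subgaussian when $\mathbb E e^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for every real $t$. Sums over $k,r$ range over $[K]\times[R]$.

## 2. Formal problem setup

We use the model of [SCZW].

**Datasets.** Client $k$ holds $n$ i.i.d. samples from a distribution $\mu_k$, which may differ between clients. These are split into $R$ disjoint blocks $S_k^{(1)},\dots,S_k^{(R)}$ of size $n_R=n/R$. The $KR$ blocks are independent, and $\mathbf S$ denotes their collection.

**Local training.** The initial model $\overline W^{(0)}$ is a constant. In round $r$, client $k$ computes
$$W_k^{(r)}=\mathcal A_{k,r}\big(S_k^{(r)},V_k^{(r)},\overline W^{(r-1)}\big)\in\mathcal W .$$
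The random seeds $V_k^{(r)}$ are independent of each other and of the data. For projected stochastic gradient descent (FL-SGD), the seed selects the mini-batches. We write $Q_{k,r}$ for the conditional law of $W_k^{(r)}$ given $(S_k^{(r)},\overline W^{(r-1)})$.

**Model aggregation.** The PS obtains $\overline W^{(r)}\in\mathcal W$ from $W_1^{(r)},\dots,W_K^{(r)}$ by a deterministic rule fixed in advance. The trajectory of all local and aggregated models is $\mathbf W$, and its conditional law is $P_{\mathbf W|\mathbf S}$.

**Generalization error.** For a loss $\ell$, let
$$\operatorname{gen}(S_k^{(r)},w)=\mathbb E_{Z\sim\mu_k}\,\ell(Z,w)-\frac1{n_R}\sum_{z\in S_k^{(r)}}\ell(z,w).\tag{1}$$
The population risk minus the empirical risk, both averaged over clients, is
$$\operatorname{gen}(\mathbf S,w)=\frac1{KR}\sum_{k,r}\operatorname{gen}(S_k^{(r)},w).\tag{2}$$

## 3. PAC-Bayes bounds for Federated Learning algorithms

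We begin with arbitrary local algorithms. Section 4 does not depend on this section.

**Theorem 3.1.** *Let $\ell(Z,w)$, $Z\sim\mu_k$, be $\sigma$-subgaussian for all $w$ and $k$. Fix $\delta\in(0,1)$ and conditional priors $\mathsf P_{k,r}$ for $W_k^{(r)}$ given $\overline W^{(r-1)}$. Set*
$$\lambda=\frac{KR\,(2n/R-1)}{4\sigma^2},\qquad \Gamma=\log\frac{\sqrt{2n/R}}{\delta}.$$

***(i)** With probability at least $1-\delta$ over $\mathbf S$, simultaneously for all local algorithms,*
$$\mathbb E_{P_{\mathbf W|\mathbf S}}\big[\operatorname{gen}(\mathbf S,\overline W^{(R)})\big]\le\sqrt{\frac{\sum_{k,r}\mathbb E_{P_{\mathbf W|\mathbf S}}\big[D_{KL}(Q_{k,r}\|\mathsf P_{k,r})\big]+\Gamma}{\lambda}} .$$

***(ii)** For fixed local algorithms with $Q_{k,r}\ll\mathsf P_{k,r}$, with probability at least $1-\delta$ over $(\mathbf S,\mathbf W)$,*
$$\operatorname{gen}(\mathbf S,\overline W^{(R)})\le\sqrt{\frac{\sum_{k,r}\log\frac{\mathrm dQ_{k,r}}{\mathrm d\mathsf P_{k,r}}(W_k^{(r)})+\Gamma}{\lambda}} .$$

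Replacing $\Gamma>0$ by $KR\,\Gamma$ gives exactly the two bounds of [SCZW, Theorem 3.1].

**Proof outline:** Running the protocol with the priors in place of the local algorithms gives a law on trajectories that does not depend on the data. In Appendix A.1 we apply to this law the usual change of measure (McAllester, 1999), in the subgaussian form used by Hellström and Durisi (2020). The chain rule then produces the sum over clients and rounds, as in analyses of iterative algorithms (Pensia et al., 2018).

## 4. Federated Support Vector Machines (FSVM)

Now let $z=(x,y)\in\mathfrak B_d(B)\times\{-1,+1\}$, $\mathcal W=\mathfrak B_d(1)$ and $\overline W^{(r)}=\frac1K\sum_kW_k^{(r)}$. For $\theta>0$, the classification loss and the margin loss are
$$\ell_0(z,w)=\mathbf 1\{y\langle x,w\rangle<0\},\qquad \ell_\theta(z,w)=\mathbf 1\{y\langle x,w\rangle<\theta\}.$$
The margin generalization error $\operatorname{gen}_\theta$ is defined by (1) and (2), with $\ell_0$ in the population term and $\ell_\theta$ in the empirical term.

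These are the standard losses, as in Sefidgaran et al. (2022). In [SCZW] the two inequalities are printed reversed, an evident misprint, since $\ell_0$ would then count correct predictions. Our proof is unchanged if ties are counted as errors.

We keep only the first of the three assumptions of [SCZW], where $q$ is denoted $q_{e,b}$.

**Assumption 1.** There is a constant $q>0$ such that, for all $k\in[K]$, $2\le r\le R$, blocks $s$, seeds $v$ and $w,w'\in\mathcal W$,
$$\|\mathcal A_{k,r}(s,v,w)-\mathcal A_{k,r}(s,v,w')\|\le q\,\|w-w'\|.$$

**Theorem 4.1.** *Under Assumption 1,*
$$\mathbb E\big[\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\big]\le\frac{2B}{K\theta\sqrt{nR}}\sum_{r=1}^Rq^{R-r}.\tag{3}$$
*In particular, whenever $nK\ge2$,*
$$\mathbb E\big[\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\big]\le3\sqrt{\frac{B^2\log(nK\sqrt K)\sum_{r}L_r}{nK^2\theta^2}},\tag{4}$$
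*where*
$$L_r=\inf_{t\ge q^{R-r}}t^2\log\max\Big(\frac{K\theta}{Bt},2\Big).$$

Inequality (4) is [SCZW, Theorem 4.1], with the constant $3$ in place of $\mathcal O(\cdot)$. The restriction $nK\ge2$ only excludes the case of a single sample, in which $\log(nK\sqrt K)=0$. Inequality (3) holds in that case too.

The theorem allows $q\ge1$, and the local algorithms need not be SGD. Its proof is valid verbatim in a separable Hilbert space, so it also covers kernel SVM without any finite-dimensional approximation.

**Proof outline:** The full proof is in Appendices A.2 and A.3. It has two steps.

i. Fix $(k,r)$ and replace $W_k^{(r)}$ by $0$ in the average. The resulting final model does not depend on $S_k^{(r)}$, and it lies within $\rho=q^{R-r}/K$ of the true one.

ii. On a block of $n_R$ samples, a model confined to a fixed ball of radius $\rho$ has expected margin generalization error at most $2B\rho/(\theta\sqrt{n_R})$, wherever the ball is centered.

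Averaging over $(k,r)$ gives (3).

## 5. On the number of communication rounds

For $q=1$, the bound (3) equals $2B\sqrt R/(K\theta\sqrt n)$ and grows with $R$, as the bound of [SCZW] does. For $q<1$ it is at most
$$\frac{2B}{(1-q)K\theta\sqrt{nR}} .$$
With $n$, $K$ and $q$ fixed, this quantity decreases in $R$, whereas the right-hand side of (4) increases. In that regime, the growth of (4) comes from the method of proof.

This does not conflict with the experiments of [SCZW]. For SGD with fixed $n$, more rounds mean fewer local steps per round, so $q$ typically approaches $1$ as $R$ grows. Moreover, (3) and (4) are only upper bounds, and neither determines how the actual error varies with $R$.

## References

Barnes, L. P., Dytso, A., and Poor, H. V. Improved information theoretic generalization bounds for distributed and federated learning. arXiv:2202.02423, 2022.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

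Grønlund, A., Kamma, L., and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Hellström, F. and Durisi, G. Generalization bounds via information density and conditional information density. *IEEE Journal on Selected Areas in Information Theory*, 1(3), 2020.

Kavian, M., Chor, R., Sefidgaran, M., and Zaidi, A. Heterogeneity matters even more in distributed learning: Study from generalization perspective. arXiv:2503.01598, 2025.

Kavian, M., Sefidgaran, M., Attia El Hili, Y., Tiomoko, M., and Zaidi, A. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686, 2026.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1), 2002.

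Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, T., Lugosi, G., Neu, G., and Tao, D. Algorithmic stability and hypothesis complexity. *ICML*, 2017. arXiv:1702.08712.

McAllester, D. A. PAC-Bayesian model averaging. *COLT*, 1999.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Pensia, A., Jog, V., and Loh, P.-L. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

Sefidgaran, M., Chor, R., and Zaidi, A. Rate-distortion theoretic bounds on generalization error for distributed learning. *NeurIPS*, 2022. arXiv:2206.02604.

[SCZW] Sefidgaran, M., Chor, R., Zaidi, A., and Wan, Y. Lessons from generalization error analysis of federated learning: You may communicate less often! *ICML*, PMLR 235:44093–44135, 2024. arXiv:2306.05862.

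## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Let $\mathsf P$ be the law of $\mathbf W$ when every local model is drawn from its prior $\mathsf P_{k,r}$ and aggregation is unchanged. This law depends neither on $\mathbf S$ nor on the local algorithms. Write $G=\operatorname{gen}(\mathbf S,\overline W^{(R)})$.

For fixed $w$, $\operatorname{gen}(\mathbf S,w)$ is an average of $nK$ independent, centered, $\sigma$-subgaussian variables. Hence, with an independent standard Gaussian $\xi$,
$$\mathbb E_{P_{\mathbf S}\otimes\mathsf P}\,e^{\lambda G^2}=\mathbb E_\xi\,\mathbb E_{P_{\mathbf S}\otimes\mathsf P}\,e^{\sqrt{2\lambda}\,\xi G}\le\mathbb E_\xi\,e^{\lambda\sigma^2\xi^2/(nK)}=\Big(1-\frac{2\lambda\sigma^2}{nK}\Big)^{-1/2}=\sqrt{\frac{2n}R}.\tag{5}$$

**Part (i).** By (5) and Markov's inequality, $\log\mathbb E_{\mathsf P}e^{\lambda G^2}\le\Gamma$ with probability at least $1-\delta$ over $\mathbf S$. On this event, for all local algorithms,
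$$\begin{aligned}
\lambda\big(\mathbb E_{P_{\mathbf W|\mathbf S}}G\big)^2\le\mathbb E_{P_{\mathbf W|\mathbf S}}[\lambda G^2]&\overset{(a)}{\le}D_{KL}(P_{\mathbf W|\mathbf S}\|\mathsf P)+\Gamma\\
&\overset{(b)}{=}\sum_{k,r}\mathbb E_{P_{\mathbf W|\mathbf S}}\big[D_{KL}(Q_{k,r}\|\mathsf P_{k,r})\big]+\Gamma .
\end{aligned}$$
Here $(a)$ is the Donsker–Varadhan inequality $\mathbb E_Qg\le D_{KL}(Q\|P)+\log\mathbb E_Pe^g$, valid for probability measures $P,Q$ and $g\ge0$. Step $(b)$ is the chain rule. The aggregation steps contribute zero because they are the same under both laws.

**Part (ii).** The density of $P_{\mathbf W|\mathbf S}$ with respect to $\mathsf P$ is $D=\prod_{k,r}\frac{\mathrm dQ_{k,r}}{\mathrm d\mathsf P_{k,r}}(W_k^{(r)})$. By (5),
$$\mathbb E_{P_{\mathbf S,\mathbf W}}\big[e^{\lambda G^2}/D\big]=\mathbb E_{P_{\mathbf S}\otimes\mathsf P}\big[e^{\lambda G^2}\mathbf 1\{D>0\}\big]\le\sqrt{2n/R}.$$
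Markov's inequality gives $\lambda G^2\le\log D+\Gamma$ with probability at least $1-\delta$. ∎

### A.2. Proof of Theorem 4.1

We use the classical margin bound for a ball with an arbitrary center. It is proved from scratch in Appendix A.3.

**Lemma A.1.** *Let $S$ consist of $m$ i.i.d. samples in $\mathfrak B_d(B)\times\{-1,+1\}$. Let $c\in\mathbb R^d$ and $\rho\ge0$ be deterministic. If a random vector $W$, which may depend on $S$ in any way, satisfies $\|W-c\|\le\rho$, then*
$$\mathbb E\big[\operatorname{gen}_\theta(S,W)\big]\le\frac{2B\rho}{\theta\sqrt m}.$$

For $2\le t\le R$, round $t$ acts on the aggregated model through the map
$$T_t(w)=\frac1K\sum_{j\in[K]}\mathcal A_{j,t}\big(S_j^{(t)},V_j^{(t)},w\big).$$
This map sends the unit ball into itself and is $q$-Lipschitz by Assumption 1.

Fix $(k,r)$. Let $T=T_R\circ\dots\circ T_{r+1}$, which is the identity if $r=R$, so that $\overline W^{(R)}=T(\overline W^{(r)})$. Define
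$$C=T\Big(\frac1K\sum_{j\ne k}W_j^{(r)}\Big).$$
The argument of $T$ here lies in the unit ball and differs from $\overline W^{(r)}$ by $W_k^{(r)}/K$. Therefore
$$\|\overline W^{(R)}-C\|\le q^{R-r}/K.$$

The block $S_k^{(r)}$ enters neither the map $T$ nor the models $W_j^{(r)}$ with $j\neq k$. Condition on all the seeds and all the other blocks. Then $C$ is deterministic, while $S_k^{(r)}$ is still an i.i.d. sample of size $n/R$ from $\mu_k$. Applying Lemma A.1 and removing the conditioning gives
$$\mathbb E\big[\operatorname{gen}_\theta(S_k^{(r)},\overline W^{(R)})\big]\le\frac{2B\,q^{R-r}}{K\theta\sqrt{n/R}} .$$
Averaging over $(k,r)$ as in (2) proves (3).

For (4), note that $L_r\ge q^{2(R-r)}\log2$. By Cauchy–Schwarz,
$$\frac1{\sqrt R}\sum_rq^{R-r}\le\Big(\sum_rq^{2(R-r)}\Big)^{1/2}\le\Big(\frac{\sum_rL_r}{\log2}\Big)^{1/2}.$$
Since $\log(nK\sqrt K)\ge\log2$ and $2/\log2<3$, inequality (4) follows from (3). ∎

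### A.3. Proof of Lemma A.1

All suprema below are over the closed ball with center $c$ and radius $\rho$. They are suprema of bounded continuous functions, hence finite and measurable.

Write $S=((X_i,Y_i))_{i\in[m]}$ and $U_i=Y_iX_i$. The ramp $\varphi(u)=\min\{1,\max\{0,1-u/\theta\}\}$ is $1/\theta$-Lipschitz and satisfies
$$\mathbf 1\{u\le0\}\le\varphi(u)\le\mathbf 1\{u<\theta\}.\tag{6}$$
Put $f_i(w)=\varphi(\langle U_i,w\rangle)$, and define $f_i'$ in the same way from an independent copy of $S$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of both samples.

**Symmetrization.** We have
$$\begin{aligned}
m\,\mathbb E\big[\operatorname{gen}_\theta(S,W)\big]
&\overset{(a)}{\le}\mathbb E\sup_w\sum_i\big(\mathbb E[f_i'(w)]-f_i(w)\big)\\
&\overset{(b)}{\le}\mathbb E\sup_w\sum_i\big(f_i'(w)-f_i(w)\big)\\
&\overset{(c)}{=}\mathbb E\sup_w\sum_i\varepsilon_i\big(f_i'(w)-f_i(w)\big)\\
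&\overset{(d)}{\le}2\,\mathbb E\sup_w\sum_i\varepsilon_if_i(w).
\end{aligned}\tag{7}$$
Here $(a)$ uses (6) and $\|W-c\|\le\rho$, and $(b)$ is Jensen's inequality. Step $(c)$ holds because exchanging any $f_i$ with $f_i'$ preserves the joint law. Step $(d)$ splits the supremum into two terms with the same law.

**Removing the ramp.** This step is the contraction principle (Ledoux and Talagrand, 1991), in the form given by Meir and Zhang (2003). Fix $S$ and let $g_i(w)=\langle U_i,w-c\rangle/\theta$, so that $|f_i(w)-f_i(w')|\le|g_i(w)-g_i(w')|$. For every bounded function $h$ on the ball,
$$\begin{aligned}
\mathbb E_{\varepsilon_i}\sup_w\big[h(w)+\varepsilon_if_i(w)\big]
&=\tfrac12\sup_{w,w'}\big[h(w)+h(w')+f_i(w)-f_i(w')\big]\\
&\le\tfrac12\sup_{w,w'}\big[h(w)+h(w')+|g_i(w)-g_i(w')|\big]\\
&=\mathbb E_{\varepsilon_i}\sup_w\big[h(w)+\varepsilon_ig_i(w)\big].
\end{aligned}$$
In the last step, the absolute value can be dropped because $w$ and $w'$ may be exchanged.

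Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs and taking $h=\sum_{j<i}\varepsilon_jg_j+\sum_{j>i}\varepsilon_jf_j$. Every $f_i$ is thereby replaced by $g_i$. Averaging over $S$ gives
$$\mathbb E\sup_w\sum_i\varepsilon_if_i(w)\le\mathbb E\sup_w\sum_i\varepsilon_ig_i(w)=\frac\rho\theta\,\mathbb E\Big\|\sum_i\varepsilon_iU_i\Big\|\le\frac{\rho B\sqrt m}{\theta},$$
where the last inequality follows from Jensen's inequality and $\mathbb E\|\sum_i\varepsilon_iU_i\|^2=\sum_i\mathbb E\|U_i\|^2\le mB^2$. Substituting into (7) and dividing by $m$ proves the lemma. ∎
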